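# Terminal Complementarity Constraints on Long Horizons: A Threshold at Six States

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask whether the optimal index sets of a linear-quadratic control problem with terminal complementarity constraints stop changing as the horizon grows. We assume controllable dynamics, constant targets, semialgebraic terminal data and, except in one counterexample, no mixed control-state constraints. The index sets settle for all targets and terminal data if and only if the Hamiltonian matrix has real spectrum. For algebraic data and at most five states, they either settle or change at a linear rate, and an algorithm decides which case occurs. The bound five is sharp: there is an instance with six states and one affine complementarity constraint whose optimal branch changes infinitely often, but eventually only near $\pi$ times the Pell numbers. A decision procedure for six states would compute the Lagrange constants of all real algebraic irrationals.

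**Keywords** Complementarity Constraints · Optimal Control · Long Horizons · Semialgebraic Sets · Diophantine Approximation

**Mathematics Subject Classification** 11J86 · 14P10 · 49K15 · 49N10 · 90C33

## 1 Introduction

This paper deals with the following family of optimal control problems, indexed by the horizon $T>0$:

$$
\begin{aligned}
f(x(T))+\tfrac12\|x-x_d\|^2_{L^2(0,T)^n}+\tfrac\sigma2\|u-u_d\|^2_{L^2(0,T)^m}&\to\min_{x,u}\\
\dot x(t)-Ax(t)-Bu(t)&=0\quad\text{a.e. on }(0,T)\\
x(0)&=0\\
g(x(T))&\in K\\
G(x(T))\ge0,\quad H(x(T))\ge0,\quad G(x(T))\cdot H(x(T))&=0 .
\end{aligned}
\tag{OCTCC$_T$}
$$

**Assumption 1.1** The pair $(A,B)$ is controllable, $\sigma>0$, and the targets $x_d\in\mathbb R^n$, $u_d\in\mathbb R^m$ are constant. The mappings $f$, $g$ and $G,H\colon\mathbb R^n\to\mathbb R^k$ are continuous and semialgebraic, $f$ is bounded from below, and $K$ is closed and semialgebraic. The set $Z\subseteq\mathbb R^n$ defined by the terminal constraints is nonempty. None of these data depends on $T$.

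We call the data *algebraic* if $A,B,\sigma,x_d,u_d$ have real algebraic entries, and $K$ and the graphs of $f,g,G,H$ are described by polynomials with real algebraic coefficients.

Benita and Mehlitz [3] introduced this problem class, motivated by networks of agents that have to reach a terminal configuration. Their model also admits mixed control-state constraints, which we omit until Section 7. Without them, the rank condition [3, (28)] is the controllability of $(A,B)$. All stationarity systems in [3] are written in terms of the index sets

$$
I^{+0}=\{i\mid G_i(z)>0\},\qquad I^{0+}=\{i\mid H_i(z)>0\},\qquad I^{00}=\{i\mid G_i(z)=H_i(z)=0\}
$$

at the terminal state $z\in Z$. We call this partition the *pattern* of $z$. Let $\mathcal P(T)$ be the set of patterns of the globally optimal solutions of (OCTCC$_T$). The pattern *settles* if $\mathcal P(T)$ is constant for large $T$. A *change point* is a horizon at which $\mathcal P$ is not locally constant, and $N(T)$ is the number of change points in $[1,T]$.

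In [3] and the subsequent papers [4, 11], the horizon is fixed. Our question is whether the optimal pattern settles when more and more time is granted, and how it recurs if it does not. Turnpike theory, see [13], shows that the influence of the initial state on the terminal arc decays exponentially. This does not answer the question when two branches tie in the limit, since the exponentially small terms then select the pattern. Under Assumption 1.1, we prove the following.

- The pattern settles for all targets and terminal data if and only if the Hamiltonian matrix of $(A,B,\sigma)$ has real spectrum (Theorem 4.1).
- For algebraic data and $n\le5$, every pattern either disappears or returns with bounded gaps. Thus, $N(T)$ is bounded or of exact order $T$, and the alternative is decidable (Theorem 5.1).
- For $n=6$, there is an instance with algebraic data and one affine complementarity constraint for which $N(T)$ has exact order $\log T$. Deciding whether such instances settle would allow one to compute the Lagrange constant of every real algebraic irrational (Theorem 6.1, Corollary 6.1).

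The closest earlier work we know concerns uncontrolled linear systems. Chonev, Ouaknine, and Worrell [5] study the zeros of an exponential polynomial with one independent frequency, or with two and simple roots. We take this case distinction and the use of Baker's theorem from them. We extend the analysis to arbitrary semialgebraic conditions and obtain bounded gaps. Encoding Diophantine approximation by a repeated characteristic root is an idea from [6, 12]. According to [6], recurrent reachability of a half-space is decidable up to dimension seven, and Lagrange constants appear in dimension nine. Here, they appear with six states and affine constraints, because the two branches compare quadratic costs. The recent paper [7] counts the switches of time-optimal controls along a trajectory, which is a different question.

We proceed as follows. Section 2 collects tools from real algebraic geometry and transcendence theory. Section 3 reduces the problem to the terminal state. Sections 4, 5, and 6 contain the three results above. In Section 7, we show that mixed constraints can destroy the bounded gaps already for four states.

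## 2 Notation and preliminaries

### 2.1 Basic notation

We write $\mathbb A$ for the real algebraic numbers, $|\cdot|$ for Euclidean vector and operator norms, $s^+:=\max\{s,0\}$, and $\langle s\rangle:=\operatorname{dist}(s,\mathbb Z)$. Asymptotic symbols refer to $T\to\infty$, and $\asymp$ means equality up to positive constant factors. A set $\mathcal T\subseteq(0,\infty)$ has *bounded gaps* if it meets every subinterval of $(0,\infty)$ of some fixed length.

For a pattern $P$, we put $\mathcal T_P:=\{T>0\mid P\in\mathcal P(T)\}$. If $k=1$, we denote the three patterns by $P^{+0}$, $P^{0+}$, and $P^{00}$.

### 2.2 Semialgebraic sets along exponential curves

We use quantifier elimination, cylindrical decomposition, semialgebraic choice, and the piecewise continuity of semialgebraic mappings, see [2, 8]. All of them preserve definability over $\mathbb A$, and the first two are then effective.

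Let $\mathcal C\subseteq\mathbb R^l\times[-1,1]^r$ be a cell of a cylindrical decomposition, and let $\mathcal Y\subseteq\mathbb R^l$ be its projection. Linear interpolation between the bounding functions of $\mathcal C$ gives a number $e\le r$ and a continuous semialgebraic mapping

$$
\psi\colon\mathcal Y\times(0,1)^e\to[-1,1]^r,\qquad \psi(\{y\}\times(0,1)^e)=\mathcal C_y:=\{t\mid(y,t)\in\mathcal C\}. \tag{1}
$$

**Lemma 2.1** *Let the components of $y(T)$ be functions $e^{\rho T}$ with real $\rho$ and, possibly, the function $T$.*

1. *If $\mathcal Y$ is semialgebraic, then $\{T>0\mid y(T)\in\mathcal Y\}$ is a finite union of points and intervals. If the exponents and $\mathcal Y$ are given over $\mathbb A$, one can decide whether this set is bounded.*
2. *Suppose that the component $T$ is absent and the exponents belong to $\mathbb A$. Let $\phi$ be a bounded semialgebraic function over $\mathbb A$ whose domain contains $y(T)$ for large $T$. Then $\phi(y(T))=\phi_\infty+O(e^{-\varepsilon T})$ for some $\varepsilon>0$ and a computable $\phi_\infty\in\mathbb A$.*

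*Proof* A polynomial in $y(T)$ has the form $\sum_\nu p_\nu(T)e^{\rho_\nu T}$. Unless it vanishes identically, it has finitely many real zeros, and its dominant term gives its sign for large $T$. This proves the first assertion.

Describe the graph of $\phi$ by sign conditions on polynomials $Q_i(y,s)$. Multiply those functions $Q_i(y(T),s)$ which do not vanish identically in $(T,s)$. The product is $\sum_\nu e^{\rho_\nu T}q_\nu(s)$ with nonzero $q_\nu\in\mathbb A[s]$ and $\rho_1>\rho_2>\cdots$. It vanishes at $s=\phi(y(T))$, since otherwise all signs would be constant near this $s$ and the graph would contain a vertical segment.

Hence, $q_1(\phi(y(T)))$ decays exponentially, and so does the distance from $\phi(y(T))$ to the real roots of $q_1$. By the first assertion, the nearest root is eventually constant and can be determined. □

### 2.3 Linear flows on the two-dimensional torus

We call $\theta\in\mathbb R^2$ an *algebraic angle* if $e^{\mathrm i\theta_1}$ and $e^{\mathrm i\theta_2}$ are algebraic. We need two classical theorems.

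- The Gelfond–Schneider theorem: a quotient of two nonzero logarithms of algebraic numbers is rational or transcendental.
- Baker's theorem [1, Theorem 3.1]: fix finitely many logarithms of algebraic numbers. A linear combination of them, with algebraic coefficients of bounded degree and of height at most $h\ge2$, is zero or has modulus larger than $h^{-C}$. The constant $C$ depends only on the logarithms and the degree bound.

**Lemma 2.2** *Let $\omega_1,\omega_2\in\mathbb A$ be positive and linearly independent over $\mathbb Q$. Put $\chi(\theta):=\omega_2\theta_1-\omega_1\theta_2$.*

1. *Distinct algebraic angles $\theta,\theta'$ satisfy $\chi(\theta)\ne\chi(\theta')$.*
2. *For every algebraic angle $\theta$ and all $C,\varepsilon>0$, the set of $T>0$ with $\operatorname{dist}(T\omega-\theta,2\pi\mathbb Z^2)\le Ce^{-\varepsilon T}$ is bounded.*

*Proof* If $\chi(\theta)=\chi(\theta')$, then $\mathrm i(\theta_1-\theta_1')$ and $\mathrm i(\theta_2-\theta_2')$ are nonzero logarithms of algebraic numbers. Their quotient is the algebraic irrational $\omega_1/\omega_2$, which is impossible.

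Suppose that $T\omega-\theta-2\pi j=O(e^{-\varepsilon T})$ with $j\in\mathbb Z^2$ along an unbounded sequence of $T$. Then $|j|\asymp T$. Since $\chi(\omega)=0$, we obtain

$$
\omega_2\,\mathrm i\theta_1-\omega_1\,\mathrm i\theta_2+2\chi(j)\,\mathrm i\pi=O(e^{-\varepsilon T}).
$$

The coefficients have bounded degree and height polynomial in $T$. By Baker's theorem, the left-hand side vanishes for large $T$. But $\chi$ is injective on $\mathbb Z^2$, so this happens for at most one $j$, a contradiction. □

## 3 On the cost of reaching a terminal state

Let $V_T(z)$ be the minimum of the two tracking terms subject to the dynamics, $x(0)=0$, and $x(T)=z$. By controllability, $V_T$ is a strictly convex quadratic function on $\mathbb R^n$. The optimal terminal states of (OCTCC$_T$) are the minimizers of $f+V_T$ on $Z$, and such minimizers exist.

Put $R:=\sigma^{-1}BB^\top$. A trajectory is optimal for its own terminal state $z$ if and only if $u=u_d-\sigma^{-1}B^\top p$, where

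$$
\begin{pmatrix}\dot x\\ \dot p\end{pmatrix}=\mathcal M\begin{pmatrix}x\\ p\end{pmatrix}+\begin{pmatrix}Bu_d\\ x_d\end{pmatrix},\qquad x(0)=0,\qquad
\mathcal M:=\begin{pmatrix}A&-R\\-I&-A^\top\end{pmatrix}. \tag{2}
$$

In this case, $\nabla V_T(z)=-p(T)$. We call $\mathcal M$ the *Hamiltonian matrix*.

By controllability, see [10], the Riccati equation

$$
A\Sigma+\Sigma A^\top+R-\Sigma^2=0 \tag{3}
$$

has a unique positive definite solution $\Sigma$, and $F:=A-\Sigma$ is Hurwitz. The substitution $\eta=x+\Sigma p$ transforms the homogeneous part of (2) into

$$
\dot\eta=F\eta,\qquad \dot p=-F^\top p-\eta. \tag{4}
$$

Thus, the eigenvalues of $\mathcal M$ are those of $F$ and of $-F$. In particular, $\mathcal M$ is invertible.

**Proposition 3.1** *For every pattern $P$, there is a semialgebraic set $\mathcal S_P$ of matrices such that*

$$
\mathcal T_P=\{T>0\mid e^{T\mathcal M}\in\mathcal S_P\}.
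$$

*For algebraic data, $\mathcal S_P$ is defined over $\mathbb A$ and computable. Moreover, the number of change points in an interval of length one is uniformly bounded.*

*Proof* Let $\bar w$ be the equilibrium of the differential equation in (2). For a matrix $M$, put

$$
\Lambda_M:=\{\bar w+M((0,p_0)-\bar w)\mid p_0\in\mathbb R^n\}.
$$

For $M=e^{T\mathcal M}$, this is the graph of $-\nabla V_T$. Since $V_T$ is quadratic, any two points $(z,p),(z',p')$ of this graph satisfy $V_T(z')-V_T(z)=-\frac12(p+p')\cdot(z'-z)$.

Define $\mathcal S_P$ as the set of all $M$ for which there is $(z,p)\in\Lambda_M$ such that $z\in Z$ has pattern $P$ and

$$
\forall (z',p')\in\Lambda_M\text{ with }z'\in Z\colon\quad f(z')-f(z)\ge\tfrac12(p+p')\cdot(z'-z).
$$

Quantifier elimination gives the first two assertions.

The sets $\mathcal S_P$ are described by finitely many polynomials $Q$. Every change point is a zero of one of the functions $Q(e^{T\mathcal M})$ which do not vanish identically. Each such function solves a linear differential equation with constant coefficients. Hence, it has a uniformly bounded number of zeros per unit interval. □

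Our examples require an explicit formula. For $T\in(0,\infty]$, put $E_t:=e^{tF}$ and $X_T:=\int_0^TE_t^\top E_t\,dt$.

**Lemma 3.1** *The matrices $Y_T:=(\Sigma^{-1}-X_T)^{-1}$ exist, are positive definite, and satisfy $Y_T=Y_\infty+O(|E_T|^2)$. If $Ax_d+Bu_d=0$, then $V_T(z)=V_T(z_T)+\frac12(z-z_T)^\top\Sigma_T^{-1}(z-z_T)$ with*

$$
\Sigma_T:=\Sigma-E_TY_TE_T^\top,\qquad z_T:=x_d-E_TY_T\Sigma^{-1}x_d .
$$

*Proof* We have $F^\top X_\infty+X_\infty F=-I$. Together with (3), this shows that $S:=\Sigma^{-1}-X_\infty$ solves

$$
F^\top S+SF=-\Sigma^{-1}R\Sigma^{-1}.
$$

Suppose that $Fv=\lambda v$ and $B^\top\Sigma^{-1}v=0$. From $F\Sigma=-\Sigma A^\top-R$, we get $A^\top\Sigma^{-1}v=-\lambda\Sigma^{-1}v$, so $v=0$ by controllability. Thus, $(F,B^\top\Sigma^{-1})$ is observable and $S$ is positive definite. The identity $\Sigma^{-1}-X_T=S+E_T^\top X_\infty E_T$ gives the first assertion.

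If $Ax_d+Bu_d=0$, then (4) holds for $\eta:=x-x_d+\Sigma p$. Integrating it and using $x(0)=0$, we find

$$
E_T^\top p(T)=p(0)-X_T\eta(0)=Y_T^{-1}\eta(0)+\Sigma^{-1}x_d .
$$

Insert the resulting value of $\eta(0)$ into $x(T)=x_d+E_T\eta(0)-\Sigma p(T)$. This yields $x(T)-z_T=-\Sigma_Tp(T)=\Sigma_T\nabla V_T(x(T))$, as required. □

**Lemma 3.2** *Let $k=1$, $f=0$, and $Ax_d+Bu_d=0$, and let the constraint on $g$ be absent. Suppose that $G,H$ are affine with linearly independent gradients $v_G,v_H$, and that $G(z_T),H(z_T)>0$. Put*

$$
d(T):=G(z_T)^2\,v_H^\top\Sigma_Tv_H-H(z_T)^2\,v_G^\top\Sigma_Tv_G .
$$

*Then $P^{0+}$ is optimal if and only if $d(T)\le0$, and $P^{+0}$ is optimal if and only if $d(T)\ge0$. The pattern $P^{00}$ is not optimal.*

*Proof* Equip $\mathbb R^n$ with the inner product given by $\Sigma_T^{-1}$. We seek the boundary points of the wedge $\{G\ge0,H\ge0\}$ which are nearest to its interior point $z_T$. The squared distances to the two bounding hyperplanes are $G(z_T)^2/(v_G^\top\Sigma_Tv_G)$ and $H(z_T)^2/(v_H^\top\Sigma_Tv_H)$.

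The largest ball around $z_T$ inside the wedge touches the nearer hyperplane, or both in case of a tie. It cannot touch both at the same point, because $v_G$ and $v_H$ are independent. □

## 4 Systems for which the pattern always settles

**Theorem 4.1** *Fix a controllable pair $(A,B)$ and $\sigma>0$.*

1. *If all eigenvalues of $\mathcal M$ are real, then there are only finitely many change points, for all targets and terminal data satisfying Assumption 1.1.*
2. *Otherwise, there are constant targets and one affine complementarity constraint such that the pattern does not settle, with $f=0$ and no other terminal constraint.*

*Proof* In the first case, the entries of $e^{T\mathcal M}$ are polynomials in $T$ and real exponentials. Proposition 3.1 and Lemma 2.1 give the claim.

In the second case, choose $a\in\mathbb C^n\setminus\{0\}$ and $\lambda\notin\mathbb R$ with $a^\top F=\lambda a^\top$. We first find a target which excites this mode. Put $J:=Y_\infty\Sigma^{-1}$, so that $J^{-1}=I-\Sigma X_\infty$. By (3),

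$$
(A\Sigma+R)X_\infty=-\Sigma F^\top X_\infty=\Sigma(I+X_\infty F).
$$

Therefore, $\hat A:=J^{-1}FJ$ equals $A-RX_\infty J$, which arises from $A$ by feedback. Hence, $(\hat A,B)$ and $(F,JB)$ are controllable, and $a^\top JBv\ne0$ for some $v\in\mathbb R^m$.

Set $x_d:=\hat A^{-1}Bv$. Then $Ax_d$ lies in the range of $B$, so we can choose $u_d$ with $Ax_d+Bu_d=0$. Moreover,

$$
\gamma:=a^\top Jx_d=\lambda^{-1}a^\top JBv\ne0 .
$$

Let $a_0:=\operatorname{Re}a$, which is nonzero. Since $n\ge2$, there is $b\ne0$ with $a_0^\top\Sigma b=0$. Define

$$
G(z):=1+(b+a_0)\cdot(z-x_d),\qquad H(z):=1+(b-a_0)\cdot(z-x_d).
$$

Both $G(z_T)$ and $H(z_T)$ tend to $1$. Both $v_G^\top\Sigma_Tv_G$ and $v_H^\top\Sigma_Tv_H$ tend to the same number $s>0$. Using $a_0^\top E_T=\operatorname{Re}(e^{\lambda T}a^\top)$ and Lemma 3.1, we obtain

$$
\begin{aligned}
G(z_T)-H(z_T)&=-2\operatorname{Re}(\gamma e^{\lambda T})+o(|e^{\lambda T}|),\\
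v_G^\top\Sigma_Tv_G-v_H^\top\Sigma_Tv_H&=-4a_0^\top E_TY_TE_T^\top b=o(|e^{\lambda T}|).
\end{aligned}
$$

Thus, $d(T)=-4s\operatorname{Re}(\gamma e^{\lambda T})+o(|e^{\lambda T}|)$ takes both signs for arbitrarily large $T$. Lemma 3.2 completes the proof. □

**Example 4.1** If $A$ is symmetric, then $\mathcal M^2$ is block triangular, and both diagonal blocks equal the positive semidefinite matrix $A^2+R$. Hence, the pattern always settles. This covers controllable undirected consensus networks, wherever the inputs are placed, as well as [3, Example 7.1].

For the double integrator, the eigenvalues of $\mathcal M$ solve $\sigma\lambda^4-\lambda^2+1=0$. Here, the pattern settles for all targets and terminal data if and only if $\sigma\le\frac14$.

## 5 Systems with at most five states

Let $r$ be the rank of the additive group generated by the imaginary parts of the eigenvalues of $\mathcal M$.

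**Proposition 5.1** *Let $\mathcal M$ and a semialgebraic set $\mathcal S$ be given over $\mathbb A$. Suppose that $r\le1$, or that $r=2$ and $\mathcal M$ is diagonalizable over $\mathbb C$. Then $\mathcal T:=\{T>0\mid e^{T\mathcal M}\in\mathcal S\}$ is bounded or has bounded gaps, and one can decide which.*

*Proof* For $r=0$, apply Lemma 2.1. Otherwise, choose a basis $\omega_1,\dots,\omega_r>0$ of the group. The entries of $e^{T\mathcal M}$ are polynomials over $\mathbb A$ in $\cos\omega_lT$, $\sin\omega_lT$, and a vector $y(T)$ as in Lemma 2.1. If $r=2$, this vector has no component $T$.

Cover the torus $\mathbb R^r/2\pi\mathbb Z^r$ by the $2^r$ charts

$$
\Theta(t):=\theta^0+2\arctan t,\qquad t\in[-1,1]^r,\quad\theta^0\in\{0,\pi\}^r,
$$

where the arctangent acts componentwise. Sine and cosine are rational functions of $t$. In each chart, membership in $\mathcal S$ is therefore a semialgebraic condition on $(y,t)$.

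Decompose the corresponding sets into cylindrical cells. Then $\mathcal T$ is the finite union of the sets

$$
\mathcal T_{\mathcal C}:=\{T>0\mid T\omega\in\Theta(\mathcal C_{y(T)})+2\pi\mathbb Z^r\},
$$

and it suffices to treat each of them. Let $\mathcal Y$ be the projection of $\mathcal C$. By Lemma 2.1, either $y(T)\notin\mathcal Y$ for all large $T$, or $y(T)\in\mathcal Y$ for all large $T$, and we can decide which. In the first case, $\mathcal T_{\mathcal C}$ is bounded. Assume the second case. Take $\psi$ from (1), and let $s_0$ be the center of $(0,1)^e$.

*Case 1: $r=1$.* The continuous function $\omega_1T-\Theta(\psi(y(T),s_0))$ increases by at least $2\pi$ over every sufficiently late interval of length $3\pi/\omega_1$. It takes a value in $2\pi\mathbb Z$ there. Thus, $\mathcal T_{\mathcal C}$ has bounded gaps.

For $r=2$, consider the bounded semialgebraic function $\delta(y):=\operatorname{diam}\mathcal C_y$. By Lemma 2.1, we can compute the limit $\delta_\infty$ of $\delta(y(T))$.

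*Case 2: $r=2$ and $\delta_\infty=0$.* Apply Lemma 2.1 to $\delta$ and to the components of $\psi(\cdot,s_0)$. It shows that $\mathcal C_{y(T)}$ lies within distance $O(e^{-\varepsilon T})$ of a point $t_\infty\in\mathbb A^2$. Since $\Theta(t_\infty)$ is an algebraic angle, $\mathcal T_{\mathcal C}$ is bounded by Lemma 2.2.

*Case 3: $r=2$ and $\delta_\infty>0$.* Choose semialgebraic mappings $s',s''\colon\mathcal Y\to(0,1)^e$ over $\mathbb A$ such that

$$
|\psi(y,s'(y))-\psi(y,s''(y))|\ge\delta(y)/2 .
$$

They are continuous on each of finitely many semialgebraic pieces, and $y(T)$ eventually stays in one piece. Hence, for large $T$ and $\tau\in[0,1]$,

$$
\vartheta(T,\tau):=\Theta\big(\psi\big(y(T),(1-\tau)s'(y(T))+\tau s''(y(T))\big)\big)
$$

is continuous and takes its values in $\Theta(\mathcal C_{y(T)})$.

By Lemma 2.1, $\vartheta(T,0)$ and $\vartheta(T,1)$ converge to distinct algebraic angles. By Lemma 2.2, their values under $\chi$ differ. After possibly interchanging $s'$ and $s''$, we find an interval $\Delta$ of positive length such that

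$$
\chi(\vartheta(T,0))<\inf\Delta<\sup\Delta<\chi(\vartheta(T,1))\qquad\text{for all large }T.
$$

An irrational rotation returns to any interval with bounded gaps. Consequently, the integers $j_1$ for which some $j_2\in\mathbb Z$ satisfies $-2\pi\chi(j)\in\Delta$ have bounded gaps. For such a pair $j$ with $j_1$ large, consider

$$
(T,\tau)\mapsto\Big(\omega_1T-2\pi j_1-\vartheta_1(T,\tau),\ \ \chi(\vartheta(T,\tau))+2\pi\chi(j)\Big)
$$

on the rectangle $|\omega_1T-2\pi j_1|\le2\pi$, $0\le\tau\le1$. Since $|\vartheta_1|\le3\pi/2$, the first component has opposite signs on the two sides where $T$ is extreme. The second has opposite signs on the sides $\tau=0$ and $\tau=1$.

The Poincaré–Miranda theorem provides a zero. There, the vectors $T\omega-2\pi j$ and $\vartheta(T,\tau)$ have the same first component and the same value under $\chi$, so they coincide. Thus, $T\in\mathcal T_{\mathcal C}$, and $\mathcal T_{\mathcal C}$ has bounded gaps.

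All case distinctions were effective, which completes the proof. □

**Theorem 5.1** *Let Assumption 1.1 hold with algebraic data and $n\le5$. For every pattern $P$, each of the sets $\mathcal T_P$ and $(0,\infty)\setminus\mathcal T_P$ is bounded or has bounded gaps. Either the pattern settles, or $N(T)\asymp T$. There is an algorithm which decides these alternatives from the data.*

*Proof* The real $n\times n$ matrix $F$ has at most two pairs of nonreal eigenvalues, counted with multiplicity. Hence, $r\le2$. If $r=2$, the two pairs are distinct and at most one real eigenvalue remains. All eigenvalues of $F$ are then simple. Since $F$ is Hurwitz, the same holds for $\mathcal M$ by (4).

Thus, Proposition 5.1 applies to $\mathcal S_P$ and to its complement. The pattern fails to settle exactly if both $\mathcal T_P$ and its complement are unbounded for some $P$. In that case, both have bounded gaps, so every interval of some fixed length contains a change point. Proposition 3.1 gives the upper bound $N(T)=O(T)$. □

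**Remark 5.1** The proof applies to every property of the optimal solutions which can be expressed by a first-order formula in $\Lambda_M$. Examples are uniqueness and, for polynomial terminal data and polyhedral $K$, the S-stationarity conditions from [3]. For $n\le3$, we have $r\le1$, and the data need to be algebraic only for the algorithm.

## 6 Systems with six states

The *Lagrange constant* of an irrational number $\alpha$ is

$$
\ell(\alpha):=\liminf_{j\to\infty}j\langle j\alpha\rangle\in[0,1].
$$

It is positive if and only if the continued fraction of $\alpha$ has bounded partial quotients. The Pell numbers $1,2,5,12,29,\dots$ are the positive integers $j$ for which $|l^2-2j^2|=1$ has an integer solution $l$.

**Theorem 6.1** *Given an irrational $\alpha\in\mathbb A$ and a rational $c>0$, one can compute an instance*

$$
\begin{aligned}
\tfrac12\|x\|^2_{L^2(0,T)^6}+\tfrac12\|u\|^2_{L^2(0,T)^6}&\to\min_{x,u}\\
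\dot x=Ax+Bu,\qquad x(0)&=0\\
0\le1+v_G\cdot x(T)\ \perp\ 1+v_H\cdot x(T)&\ge0
\end{aligned}
$$

*with algebraic data, invertible $B$, and linearly independent $v_G,v_H$, which has the following properties.*

1. *If $c<\pi^2\ell(\alpha)$, then $\mathcal P(T)=\{P^{+0}\}$ for all large $T$.*
2. *If $c>\pi^2\ell(\alpha)$, then the pattern does not settle. The set $\mathcal T_{P^{0+}}$ is unbounded and does not have bounded gaps.*
3. *Let $\alpha=\sqrt2$ and $c=4$. Then every large element of $\mathcal T_{P^{0+}}$ has the form $\pi j+O(j^{-2})$ with a Pell number $j$, and every large Pell number occurs. In particular, $N(T)\asymp\log T$.*

*Proof* We arrange that the function $d$ from Lemma 3.2 is, up to a positive factor and an exponentially small error,

$$
\Phi(T):=T^2\sin^2T+\sin^2\alpha T-c\sin2T .
$$

*Step 1: We write $\Phi$ as an inner product of two orbits.* Identify $\mathbb R^6$ with $\mathbb C^3$, and define

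$$
\Omega w:=(\mathrm iw_1+w_2,\ \mathrm iw_2,\ \mathrm i\alpha w_3),\qquad Q(w):=(\operatorname{Im}w_1)^2+(\operatorname{Im}w_3)^2-c\operatorname{Im}(w_2^2).
$$

Then $e^{t\Omega}w=((w_1+tw_2)e^{\mathrm it},w_2e^{\mathrm it},w_3e^{\mathrm i\alpha t})$. For $a:=(0,1,1)$, we get $Q(e^{t\Omega}a)=\Phi(t)$.

For $\delta>0$, define a real symmetric $6\times6$ matrix $W$ by

$$
w^\top Ww:=\int_0^\infty e^{-2\delta t}Q(e^{t\Omega}w)\,dt .
$$

Although $Q$ is indefinite, $W$ is positive definite for small $\delta$. To see this, evaluate the form at $(w_1,\delta w_2,w_3)$, multiply by $2\delta$, and substitute $\tau=\delta t$. The result is

$$
\int_0^\infty e^{-2\tau}\big(|w_1+\tau w_2|^2+|w_3|^2\big)\,d\tau
$$

plus integrals containing the factors $e^{2\mathrm i\tau/\delta}$ or $e^{2\mathrm i\alpha\tau/\delta}$. The displayed form is positive definite. The coefficients of the remaining terms tend to zero as $\delta\searrow0$, by the Riemann–Lebesgue lemma.

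Differentiation along the flow gives the Lyapunov equation

$$
2\,w^\top W(\delta I-\Omega)w=Q(w)\qquad\text{for all }w,
$$

which determines $W$ uniquely. For rational $\delta$, the matrix $W$ is therefore algebraic and computable, and a suitable $\delta$ can be found by repeated halving. Put $b:=(\delta I-\Omega)a$. Then $a$ and $b$ are linearly independent, and

$$
2\,(e^{t\Omega}a)^\top W(e^{t\Omega}b)=\Phi(t),\qquad a^\top Wb=\tfrac12\Phi(0)=0. \tag{5}
$$

*Step 2: We construct the control system.* Choose an integer $\mu>0$ so large that $F_0:=\Omega^\top-\mu I$ makes $F_0W+WF_0^\top$ negative definite. Let $L$ be the positive definite square root of

$$
-\tfrac12W^{-1}(F_0W+WF_0^\top)W^{-1}.
$$

Set

$$
B:=LWL,\quad F:=LF_0L^{-1},\quad A:=F+B,\quad v_G:=L^{-1}(b+a),\quad v_H:=L^{-1}(b-a).
$$

All these data are algebraic and computable. We have

$$
FB+BF^\top=L(F_0W+WF_0^\top)L=-2B^2,
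$$

and hence $AB+BA^\top=0$. Since $R=B^2$, the positive definite solution of (3) is $\Sigma=B$. Thus, $F$ agrees with the matrix from Section 3.

Furthermore, $F^\top B^{-1}+B^{-1}F=-2I$ gives $X_\infty=\frac12B^{-1}$ and $Y_\infty=2B$. By Lemma 3.1, $z_T=0$ and

$$
\Sigma_T=B-2E_TBE_T^\top+O(T^4e^{-4\mu T}).
$$

Using $E_T^\top L^{-1}=e^{-\mu T}L^{-1}e^{T\Omega}$ and (5), we obtain

$$
d(T)=-4\,(L^{-1}a)^\top\Sigma_T(L^{-1}b)=4e^{-2\mu T}\big(\Phi(T)+O(e^{-\mu T})\big). \tag{6}
$$

*Step 3: We determine the sign of $d$.* Write $T=\pi j+s$ with $j\in\mathbb N$ and $|s|\le\pi/2$. If $T$ is large and $d(T)\le0$, then (6) gives

$$
T^2\sin^2s\le2c|\sin s|+O(e^{-\mu T}).
$$

Hence, $s=\tau/(\pi j)^2$ with $\tau$ in a fixed bounded set. Put $\kappa_j:=\pi j\sin(\pi\langle j\alpha\rangle)$. Uniformly for bounded $\tau$, we have

$$
(\pi j)^2\,\tfrac14e^{2\mu T}d(T)=(\tau-c)^2-c^2+\big(\kappa_j+O(1/j)\big)^2+o(1).
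$$

This has two consequences.

- If $d(T)\le0$, then $T=\pi j+O(j^{-2})$ and $\kappa_j\le c+o(1)$.
- If $\kappa_j\le c'$ for a fixed $c'<c$ and $j$ is large, then $d(\pi j+c/(\pi j)^2)<0$.

Moreover, $d(\pi j+\pi/2)>0$ for all large $j$. Along any sequence on which either $\kappa_j$ or $j\langle j\alpha\rangle$ is bounded, we have $\kappa_j=\pi^2j\langle j\alpha\rangle+o(1)$. In particular, $\liminf\kappa_j=\pi^2\ell(\alpha)$.

Lemma 3.2 now gives the first assertion, and the second except for its last claim. If $j<j'$ both satisfy $\kappa_j,\kappa_{j'}\le c+1$, then $\langle(j'-j)\alpha\rangle=O(1/j)$. Since $\alpha$ is irrational, this forces $j'-j\to\infty$ as $j\to\infty$. Thus, $\mathcal T_{P^{0+}}$ does not have bounded gaps.

Finally, let $\alpha=\sqrt2$, and let $l$ be the integer nearest to $j\sqrt2$. Then

$$
j\langle j\sqrt2\rangle=|l^2-2j^2|\,\big(1/\sqrt8+o(1)\big),\qquad \pi^2/\sqrt8<4<2\pi^2/\sqrt8 .
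$$

For $c=4$, the large indices $j$ which contribute are therefore exactly the Pell numbers. These grow geometrically. Each contributes at least one change point and, by Proposition 3.1, at most a fixed number. This proves the third assertion. □

**Corollary 6.1** *Suppose that an algorithm decides whether the pattern settles for instances of the form in Theorem 6.1 with algebraic data. Then $\ell(\alpha)$ can be computed to any prescribed accuracy for every irrational $\alpha\in\mathbb A$.*

*Proof* If the pattern of the instance for $(\alpha,c)$ settles, then $c\le\pi^2\ell(\alpha)$. Otherwise, $c\ge\pi^2\ell(\alpha)$. Apply bisection to $c$. □

The corollary is a reduction, not an undecidability result. We know of no algorithm for Lagrange constants, and [6] describes finding one as a major problem. For instance, $\sqrt[3]2$ has bounded partial quotients if and only if the pattern settles for $\alpha=\sqrt[3]2$ and some rational $c>0$.

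**Remark 6.1** The instances in Theorem 6.1 show none of the usual degeneracies of complementarity programs. The gradients of $G$ and $H$ are independent, and by Lemma 3.2 no optimal solution is biactive. The two competing terminal states converge to distinct points, so the optimal solution jumps when the branch changes. The construction does rely on an exact tie in the limit and on a multiple eigenvalue of $F$. We make no claim that this behavior is generic.

## 7 Mixed control-state constraints

We finally show that Theorem 5.1 does not extend to the full model of [3]. The construction uses inverse optimality by completion of squares, an idea which goes back to [9].

**Proposition 7.1** *There is an instance with algebraic data, $n=4$, $k=1$, and four affine mixed constraints with constant right-hand side, such that $\mathcal T_{P^{0+}}$ and $\mathcal T_{P^{00}}$ are unbounded and neither has bounded gaps. It satisfies [3, Assumption 7.1] and the rank condition [3, (28)].*

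*Proof* Let $\varsigma(\xi):=(\xi_2+\xi_4)^+-(\xi_2-\xi_4)^+-\xi_4$, and consider

$$
\dot\xi=\big(0,\ \xi_3+\varsigma(\xi),\ -\varsigma(\xi),\ 0\big),\qquad \xi(0)=\xi^0:=(0,-1,3,1). \tag{7}
$$

The component $\xi_2$ starts at $-1$ with velocity $2$. It satisfies $\ddot\xi_2=\dot\xi_2-\xi_2$ for $|\xi_2|<1$, and $\ddot\xi_2=-\operatorname{sign}\xi_2$ for $|\xi_2|>1$.

If it enters $(-1,1)$ with speed at least $2$, its speed grows by at least $\frac12$ per unit distance, so it crosses the interval and gains at least $1$. If it leaves with speed $v$, it returns after time $2v$ with the same speed. Thus, $\xi_2$ is alternately positive and negative on intervals whose lengths tend to infinity.

Write the right-hand side of (7) as $M\xi+\sum_{j=1}^2b_j(c_j\cdot\xi)^+$. For a large integer $\mu$, let $B_0$ be the positive definite square root of

$$
(2\mu-1)I-M-M^\top-\sum_{j=1}^2(b_jb_j^\top+c_jc_j^\top).
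$$

Put $B:=(b_1,b_2,0,0,B_0)\in\mathbb R^{4\times8}$ and $A:=M-\mu I+BB^\top$. Consider the system $\dot\xi=A\xi+Bw$, $\xi(0)=\xi^0$, with the mixed constraints

$$
w_j\ge(c_j-b_j)\cdot\xi,\qquad w_{j+2}\ge-c_j\cdot\xi\qquad(j=1,2)
$$

and the objective $\frac12|\xi(T)|^2+\frac12\|\xi\|_{L^2}^2+\frac12\|w\|_{L^2}^2$.

Choose $u_d$ with $Bu_d=A\xi^0$. The translation $x:=\xi-\xi^0$, $u:=w+u_d$ puts the problem into the form of [3] with $x_d=-\xi^0$. The matrix multiplying the control in the mixed constraints is $-(I_4,O)$, and $B_0$ is invertible. Hence, both assumptions from [3] hold.

Since $I+A+A^\top-BB^\top=-\sum_jc_jc_j^\top$, the objective equals

$$
\tfrac12|\xi^0|^2+\tfrac12\int_0^T\Big(|w+B^\top\xi|^2-\sum_{j=1}^2(c_j\cdot\xi)^2\Big)dt .
$$

Under the mixed constraints, the integrand is nonnegative. It vanishes exactly if

$$
w+B^\top\xi=\big((c_1\cdot\xi)^+,(c_2\cdot\xi)^+,(-c_1\cdot\xi)^+,(-c_2\cdot\xi)^+,0,0,0,0\big).
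$$

By positive homogeneity, the optimal state $\xi^*$ without terminal constraints is therefore $e^{-\mu t}$ times the solution of (7), for every $T$.

Now impose the terminal constraints of [3, Example 7.1], namely $\xi_1(T)\le\xi_2(T)$ and $0\le\xi_1(T)\perp\xi_2(T)\ge0$. They amount to $\xi_1(T)=0$ and $\xi_2(T)\ge0$. The problem is strictly convex, and it has a solution by [3, Lemma 7.2 and Theorem 5.1].

If $\xi_2^*(T)>0$, then $\xi^*$ is feasible and the optimal pattern is $P^{0+}$. Otherwise, the solution has $\xi_2(T)=0$, since a small step towards $\xi^*$ would improve any feasible point with $\xi_2(T)>0$. The optimal pattern is then $P^{00}$. The behavior of (7) gives the claim. □

## References

1. Baker, A.: Transcendental Number Theory. Cambridge University Press (1975)
2. Basu, S., Pollack, R., Roy, M.-F.: Algorithms in Real Algebraic Geometry, 2nd edn. Springer (2006)
3. Benita, F., Mehlitz, P.: Optimal control problems with terminal complementarity constraints. Preprint 2016-08, TU Bergakademie Freiberg. Published in SIAM J. Optim. 28(4) (2018). Our numbering refers to the preprint.
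4. Benita, F., Mehlitz, P.: Solving optimal control problems with terminal complementarity constraints via Scholtes' relaxation scheme. Comput. Optim. Appl. 72 (2019)
5. Chonev, V., Ouaknine, J., Worrell, J.: On the Skolem problem for continuous linear dynamical systems. In: Proc. ICALP (2016)
6. Chonev, V., Ouaknine, J., Worrell, J.: On recurrent reachability for continuous linear dynamical systems. In: Proc. LICS (2016)
7. Dalin, O., Ovseevich, A., Margaliot, M.: On the asymptotic switching density in time-optimal control of linear systems. arXiv:2609.07431 (2026)
8. van den Dries, L.: Tame Topology and O-minimal Structures. Cambridge University Press (1998)
9. Kalman, R.E.: When is a linear control system optimal? J. Basic Eng. 86, 51–60 (1964)
10. Lancaster, P., Rodman, L.: Algebraic Riccati Equations. Oxford University Press (1995)
11. Luo, J., Chen, X.: An optimal control problem with terminal stochastic linear complementarity constraints. SIAM J. Control Optim. 61 (2023)
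12. Ouaknine, J., Worrell, J.: Positivity problems for low-order linear recurrence sequences. In: Proc. SODA (2014)
13. Trélat, E., Zuazua, E.: The turnpike property in finite-dimensional nonlinear optimal control. J. Differential Equations 258, 81–114 (2015)
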